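\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\X}{\mathbf{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{A Simple Proof of the Capacity of the Interference Channel
with a Cognitive Relay in Very Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the InterFerence Channel with a Cognitive Relay (IFC-CR), two
source-destination pairs are helped by a third transmitter that knows both
messages. Rini, Tuninetti, Devroye and Goldsmith found the capacity region of
the memoryless IFC-CR in ``very strong interference'', a regime defined by two
mutual information inequalities. This paper gives a short, self-contained proof
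of their theorem, for standard Borel alphabets and without input costs. The two
inequalities become an equality when the input of source~1 is held fixed, and
this equality lets destination~1 simulate the output of destination~2 exactly,
one symbol at a time. The converse is then that of a multiple access channel.
It needs no auxiliary random variable other than time sharing, no Csisz\'ar sum
identity and no multi-letter extension of the hypotheses. The companion theorem
on ``strong interference at both receivers'' is obtained from a classical
exchange argument. An example shows that the corresponding Gaussian statements
in the arXiv version of the original paper are false.
\end{abstract}

\begin{IEEEkeywords}
Capacity; Degraded channels; Interference channel with a cognitive relay;
Outer bound; Strong interference.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{ cognitive} relay is a transmitter that has no message of its
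own but knows the messages of other users in advance. Adding one to the
two-user InterFerence Channel (IFC) gives the IFC-CR. Removing inputs from this
model gives back the IFC, the Cognitive IFC (CIFC) and the Broadcast Channel
(BC), so its analysis has naturally drawn on the tools of all three.

The main capacity theorem of Rini, Tuninetti, Devroye and
Goldsmith~\cite[Thm.~V.1]{RTDG} concerns ``very strong interference at Rx~1''.
It says that nothing is lost in this regime if both destinations decode both
messages. We show that there is a direct reason for this. Once destination~1
has decoded its own message, it can generate a statistical copy of the other
output and run the other decoder on it. Every good code is therefore already a
good code for the Multiple Access Channel (MAC) seen by destination~1.

\subsection{Past Work}

The converse in~\cite{RTDG} has two stages. A BC-type outer bound with three
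auxiliary Random Variables (RVs) is derived with the Csisz\'ar sum identity. It
is then simplified with a conditional form of the strong interference
hypothesis. Achievability is deduced from a general scheme with rate splitting
and binning. The conference version~\cite{RTDGconf} has a converse of the same
kind and appeals directly to superposition coding.

For the discrete IFC, Costa and El Gamal~\cite{CEG} extended the strong
interference hypothesis to blocks of $N$ letters by induction.
Farsani~\cite[Lem.~3]{Farsani} shortened this step by means of the Csisz\'ar
sum identity, and treated general networks that include the IFC-CR. All of
these converses compare the two output sequences across time.

For the Gaussian IFC there is an older and easier argument, due to
Sato~\cite{Sato} and to Han and Kobayashi~\cite{HK}, in which one receiver
simulates the other. It is unavailable under strong interference in general,
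since an inequality between mutual informations does not imply
degradedness~\cite{KM},~\cite[Rem.~1]{Farsani}. Our point is that the two
inequalities of the very strong regime, taken together, do imply it.

For the CIFC on finite alphabets, Vaezi~\cite{Vaezi} noticed that very strong
interference is so restrictive as to imply very weak interference; see
also~\cite[Sec.~V]{BPS}. The first step of our converse is an observation of
the same kind. We also use Blackwell's idea~\cite{Blackwell} that a channel is
described by the law of its posterior. We know of no reference for
Lemma~\ref{lem:equal}, although it is elementary and may have been noticed
before.

\subsection{Paper Main Contributions}

The results are as follows. The first two concern memoryless channels without
input costs.

\smallskip
\noindent 1) Outer Bound:
\begin{enumerate}[a)]
\item {\bf Equal information implies degradedness.}
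If two channels on a finite input set have the same mutual information for
every input law, each can be simulated from the other.
\item {\bf A converse by simulation.}
In very strong interference, this one-letter fact and data processing replace
both stages of the converse in~\cite{RTDG}.
\end{enumerate}

\smallskip
\noindent 2) Capacity:
\begin{enumerate}[a)]
\item {\bf ``Very strong interference at Rx~1''.}
We prove~\cite[Thm.~V.1]{RTDG} under its original hypotheses. The region turns
out to be that of the MAC at destination~1.
\item {\bf ``Strong interference at both Rxs''.}
We also prove~\cite[Thm.~V.2]{RTDG}. Here the argument is a compressed form of
known ones, as is the achievability proof shared by the two theorems.
\end{enumerate}

\smallskip
\noindent 3) Gaussian Channels:
\begin{enumerate}[a)]
\item {\bf A counterexample.}
The Gaussian statements~\cite[Thms.~VI.1, VI.2, VI.4]{RTDG} are not instances
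of the two theorems above, and one channel contradicts all three.
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:model} fixes the model and the regimes.
Sections~\ref{sec:outer} and~\ref{sec:inner} give the outer and inner bounds,
and Section~\ref{sec:cap} matches them. Section~\ref{sec:gauss} contains the
Gaussian example and Section~\ref{sec:concl} concludes. The two routine
arguments are written out in the appendices. No result of~\cite{RTDG} is used.

\section{Channel Model}
\label{sec:model}

The channel is memoryless, with input $\X=(X_1,X_2,X_c)$ and transition law
$P_{Y_1,Y_2|\X}$. The alphabets are standard Borel spaces, for instance finite
sets, and there are no input costs.

The messages $W_1,W_2$ are independent, and $W_i$ is uniform on $[1:M_i]$ with
$M_i=\lceil 2^{NR_i}\rceil$. A code of length $N$ consists of encoders
\[
X_1^N(W_1),\qquad X_2^N(W_2),\qquad X_c^N(W_1,W_2)
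\]
and decoders $\widehat W_i(Y_i^N)$. We write $\X_n$ and $Y_{i,n}$ for the
symbols at time $n$, and $P_{e,i}=\Pr[\widehat W_i\ne W_i]$. A rate pair is
achievable if some sequence of codes has $P_{e,1},P_{e,2}\to0$. The capacity
region $\Ccal$ is the closure of the set of achievable pairs.

Let $\Pcal$ be the set of input laws $P_{X_1}P_{X_2}P_{X_c|X_1,X_2}$. The
regimes are defined by the conditions
\begin{align}
I(Y_2;X_2,X_c|X_1)&\le I(Y_1;X_2,X_c|X_1),\label{eq:S1}\\
I(Y_1;X_1,X_c|X_2)&\le I(Y_2;X_1,X_c|X_2),\label{eq:S2}\\
I(Y_1;\X)&\le I(Y_2;\X),\label{eq:V}
\end{align}
each of which, when assumed, is assumed for all laws in $\Pcal$. \emph{Very
strong interference at Rx~1} means \eqref{eq:S1} and \eqref{eq:V}.
\emph{Strong interference at both Rxs} means \eqref{eq:S1} and \eqref{eq:S2}.

For a law of the form
\begin{equation}
P_QP_{X_1|Q}P_{X_2|Q}P_{X_c|X_1,X_2,Q},\label{eq:law}
\end{equation}
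consider the non-negative rate pairs with
\begin{subequations}\label{eq:reg}
\begin{align}
R_1&\le I(Y_1;X_1,X_c|X_2,Q),\label{eq:a}\\
R_2&\le I(Y_2;X_2,X_c|X_1,Q),\label{eq:b}\\
R_1+R_2&\le I(Y_1;\X|Q),\label{eq:c}\\
R_1+R_2&\le I(Y_2;\X|Q).\label{eq:d}
\end{align}
\end{subequations}
Let $\Rcal_1$ be the closure of the union, over all laws~\eqref{eq:law}, of the
regions \eqref{eq:a}--\eqref{eq:c}. Define $\Rcal_{12}$ in the same way with
all four bounds. For finite alphabets the unions are already closed, because
the vector of right-hand sides ranges over the convex hull of a compact subset
of $\mathbb{R}^4$.

\section{Outer Bounds}
\label{sec:outer}

\subsection{MAC-type outer bound}

The only part of the converse that is not routine is the inequality
\begin{equation}
I(W_2;Y_2^N|W_1)\le I(W_2;Y_1^N|W_1).\label{eq:key}
\end{equation}

\begin{lem}{\bf MAC-type outer bound.}\label{lem:mac}
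If every code satisfies \eqref{eq:key}, then $\Ccal\subseteq\Rcal_1$. If every
code also satisfies \eqref{eq:key} with the indices $1$ and $2$ exchanged, then
$\Ccal\subseteq\Rcal_{12}$.
\end{lem}

\begin{IEEEproof}
This is the usual MAC converse; see Appendix~\ref{app:mac}.
\end{IEEEproof}

\medskip
To apply the hypotheses to a code, fix a time $n$ and a value $W_1=w_1$, and
regard $Y_{1,n}$ and $Y_{2,n}$ as the outputs of two channels with input $W_2$.
Give $W_2$ an arbitrary law. Since $X_{1,n}$ is constant, the law of $\X_n$
belongs to $\Pcal$. Since $\X_n$ is a function of $W_2$, for $j\in\{1,2\}$ we
have
\begin{align}
I(W_2;Y_{j,n})&=I(Y_{j,n};\X_n)\nonumber\\
&=I(Y_{j,n};X_{2,n},X_{c,n}|X_{1,n}).\label{eq:freeze}
\end{align}
Thus \eqref{eq:S1} and \eqref{eq:V} compare the same two numbers, in opposite
directions.

\subsection{Outer bound in ``very strong interference at Rx~1''}

\begin{lem}{\bf Equal information implies degradedness.}\label{lem:equal}
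Let $P_{Y|A}$ and $P_{Z|A}$ be channels with a common finite input set and
standard Borel outputs. If $I(A;Y)=I(A;Z)$ for every law of $A$, then there is
a channel $T$ that, applied to $Y$, gives an output $\widetilde Z$ with
$P_{\widetilde Z|A}=P_{Z|A}$.
\end{lem}

\begin{IEEEproof}
Let the input set be $[1:k]$. All expectations are taken with $A$ uniform.
Define the posterior vectors $\pi$ and $\pi'$ by
\[
\pi_a=\Pr[A=a|Y],\qquad \pi'_a=\Pr[A=a|Z].
\]
By Bayes' rule, $P_{Y|A=a}$ has density $k\pi_a$ with respect to $P_Y$, and
likewise for $Z$. We first show that $\pi$ and $\pi'$ have the same law.

Fix $f\in\mathbb{R}^k$ with $\sum_af_a=0$. For small $|t|$, the input law
$p_a=(1+tf_a)/k$ gives an output with density $1+t\langle f,\pi\rangle$. With
$\phi(s)=s\ln s$, its mutual information in nats is
\[
I_p(A;Y)=\sum_ap_a\,\EE\,\phi(k\pi_a)
-\EE\,\phi\big(1+t\langle f,\pi\rangle\big).
\]
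The first term is affine in $t$. In the second we may expand
\[
\phi(1+s)=s+\sum_{m\ge2}\frac{(-s)^m}{m(m-1)},
\]
because $\langle f,\pi\rangle$ is bounded. Comparing the coefficients of $t^m$
in $I_p(A;Y)=I_p(A;Z)$ gives
\[
\EE\langle f,\pi\rangle^m=\EE\langle f,\pi'\rangle^m,\qquad m\ge2.
\]
For $m=1$ both sides are zero. Summing the exponential series, we get
$\EE e^{i\langle f,\pi\rangle}=\EE e^{i\langle f,\pi'\rangle}$. This extends to
all $f\in\mathbb{R}^k$, since the entries of each posterior sum to one. Hence
$\pi$ and $\pi'$ have the same law.

Now let $T$ compute $\pi$ from $Y$ and draw $\widetilde Z$ from the conditional
law of $Z$ given that $\pi'$ takes this value. Then $(\pi,\widetilde Z)$ has
the law of $(\pi',Z)$. For every $a$ and every measurable set $B$,
\begin{align*}
\Pr[\widetilde Z\in B|A=a]&=\EE\big[k\pi_a1\{\widetilde Z\in B\}\big]\\
&=\EE\big[k\pi'_a1\{Z\in B\}\big],
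\end{align*}
which is $\Pr[Z\in B|A=a]$.
\end{IEEEproof}

\begin{thm}{\bf ``Very strong interference at Rx~1'' outer bound.}
\label{thm:sim}
Assume \eqref{eq:S1} and \eqref{eq:V}. For every code, one can generate from
$(W_1,Y_1^N)$ a sequence $\widetilde Y_2^N$ such that
$(W_1,W_2,\widetilde Y_2^N)$ has the law of $(W_1,W_2,Y_2^N)$. Consequently
$\Ccal\subseteq\Rcal_1$.
\end{thm}

\begin{IEEEproof}
Fix $w_1$ and $n$. By \eqref{eq:freeze}, the two hypotheses give
$I(W_2;Y_{1,n})=I(W_2;Y_{2,n})$ for every law of $W_2$. Lemma~\ref{lem:equal}
provides a channel $T_{w_1,n}$ that turns the first of these channels into the
second.

Pass each $Y_{1,n}$ independently through $T_{W_1,n}$. Given the messages, the
resulting symbols are independent and have the laws of the $Y_{2,n}$. As the
channel is memoryless, they form the required $\widetilde Y_2^N$. Data
processing now gives \eqref{eq:key}, and Lemma~\ref{lem:mac} applies.
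\end{IEEEproof}

\begin{rem}
Destination~1 can run this simulation with $\widehat W_1$ in place of $W_1$ and
then apply decoder~2. Under \eqref{eq:S1} and \eqref{eq:V} it therefore decodes
both messages with error probability at most $P_{e,1}+P_{e,2}$, for every code
and every block length.
\end{rem}

\subsection{Outer bound in ``strong interference''}

This subsection is needed only for Thm.~\ref{thm:both}. Without \eqref{eq:V}
simulation may be impossible, and we exchange the outputs one at a time
instead. The argument is the classical tensorization of the ``more capable''
order \cite{KM,CEG}, \cite[Prob.~6.18]{CK}, written in telescoping form as
in~\cite{Kramer,PW}.

\begin{thm}{\bf ``Strong interference at Rx~1'' outer bound.}\label{thm:swap}
Under \eqref{eq:S1}, every code satisfies \eqref{eq:key}. Consequently
$\Ccal\subseteq\Rcal_1$.
\end{thm}

\begin{IEEEproof}
Condition throughout on $W_1=w_1$, and let
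\[
S_n=(Y_{1,1},\dots,Y_{1,n-1},Y_{2,n+1},\dots,Y_{2,N}).
\]
Given $W_2$, the outputs at time $n$ are independent of $S_n$. Conditioning on
$S_n$ therefore changes the law of $W_2$ but not the two channels in
\eqref{eq:freeze}. So \eqref{eq:S1} gives
$I(W_2;Y_{2,n}|S_n)\le I(W_2;Y_{1,n}|S_n)$. Adding $I(W_2;S_n)$, we obtain
\[
I(W_2;S_n,Y_{2,n})\le I(W_2;S_n,Y_{1,n}).
\]
The right side for $n$ is the left side for $n+1$. Hence
$I(W_2;Y_2^N)\le I(W_2;Y_1^N)$. Average over $w_1$ and apply
Lemma~\ref{lem:mac}.
\end{IEEEproof}

\section{Inner Bound}
\label{sec:inner}

Only the ``all common messages'' region of~\cite[Cor.~IV.5]{RTDG} is needed.

\begin{thm}{\bf All common messages.}\label{thm:inner}
For every IFC-CR of Section~\ref{sec:model}, $\Rcal_{12}\subseteq\Ccal$.
\end{thm}

\begin{IEEEproof}
The relay superposes one random codeword on each pair of source codewords, and
each destination applies one threshold test in the manner of
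Shannon~\cite{Shannon}. Appendix~\ref{app:inner} gives the error analysis.
\end{IEEEproof}

\section{Capacity in ``very strong interference at Rx~1'' and in
``strong interference at both Rxs''}
\label{sec:cap}

\begin{thm}{\bf Capacity in ``very strong interference at Rx~1''
\cite[Thm.~V.1]{RTDG}.}\label{thm:main}
If \eqref{eq:S1} and \eqref{eq:V} hold for all laws in $\Pcal$, then
$\Ccal=\Rcal_1$.
\end{thm}

\begin{IEEEproof}
Applying \eqref{eq:V} for each value of $Q$ shows that \eqref{eq:c} implies
\eqref{eq:d}, so $\Rcal_1=\Rcal_{12}$. Thms.~\ref{thm:inner} and~\ref{thm:sim}
give $\Rcal_{12}\subseteq\Ccal\subseteq\Rcal_1$.
\end{IEEEproof}

\begin{thm}{\bf Capacity in ``strong interference at both Rxs''
\cite[Thm.~V.2]{RTDG}.}\label{thm:both}
If \eqref{eq:S1} and \eqref{eq:S2} hold for all laws in $\Pcal$, then
$\Ccal=\Rcal_{12}$.
\end{thm}

\begin{IEEEproof}
Thm.~\ref{thm:swap}, applied to each user in turn, gives both hypotheses of
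Lemma~\ref{lem:mac}. Hence $\Ccal\subseteq\Rcal_{12}$, and
Thm.~\ref{thm:inner} is the reverse inclusion.
\end{IEEEproof}

\begin{rem}
Two consequences follow from holding one input fixed.
\begin{itemize}
\item With $X_1$ fixed, \eqref{eq:S1} and \eqref{eq:V} give equality in
\eqref{eq:S1}. In Thm.~\ref{thm:main} one may therefore replace $Y_2$ by $Y_1$
in \eqref{eq:b}. The capacity region then depends on $P_{Y_1|\X}$ alone, and is
that of the MAC with a cognitive relay at destination~1. The two outputs need
not be equivalent: $Y_2=(Y_1,X_1)$ always satisfies both hypotheses.
\item With $X_2$ fixed, \eqref{eq:V} gives \eqref{eq:S2}. So
Thm.~\ref{thm:main} is also a special case of Thm.~\ref{thm:both}. This second
route is short too, but it goes through the classical multi-letter comparison,
which Thm.~\ref{thm:sim} avoids.
\end{itemize}
\end{rem}

\section{The Gaussian Case}
\label{sec:gauss}

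Consider the channel
\begin{align*}
Y_1&=h_{11}X_1+h_{1c}X_c+h_{12}X_2+Z_1,\\
Y_2&=h_{22}X_2+h_{2c}X_c+h_{21}X_1+Z_2,
\end{align*}
with non-negative gains, standard complex Gaussian noises and unit power
constraints. In~\cite[Sec.~VI]{RTDG}, conditions
\eqref{eq:S1}--\eqref{eq:V} are tested only on Gaussian inputs at full power.
The resulting statements are not covered by Section~\ref{sec:cap}, and we do
not reprove them because they are false. Farsani~\cite[Rem.~2]{Farsani} had
already cautioned against testing such conditions on Gaussian inputs.

The hypotheses of~\cite[Thms.~VI.1, VI.2, VI.4]{RTDG} all hold if, for every
$|\beta|\le1$,
\begin{subequations}\label{eq:G1}
\begin{align}
|h_{22}+\beta h_{2c}|&\le|h_{12}+\beta h_{1c}|,\\
|h_{11}+\beta h_{1c}|&\le|h_{21}+\beta h_{2c}|,
\end{align}
\end{subequations}
and if in addition
\begin{multline}
h_{11}^2+h_{1c}^2+h_{12}^2-h_{21}^2-h_{2c}^2-h_{22}^2\\
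+2\sqrt{(h_{11}h_{1c}-h_{21}h_{2c})^2+(h_{12}h_{1c}-h_{22}h_{2c})^2}\le0.
\label{eq:G2}
\end{multline}
Each of the three statements asserts that every achievable pair satisfies
\begin{multline}
2^{R_1+R_2}\le1+|h_{11}+\beta_1h_{1c}|^2+|h_{12}+\beta_2h_{1c}|^2\\
+h_{1c}^2(1-|\beta_1|^2+|\beta_2|^2)\label{eq:G3}
\end{multline}
for some $|\beta_1|^2+|\beta_2|^2\le1$. The last plus sign is as printed
in~\cite{RTDG}; a minus sign would only lower the bound.

\begin{prop}{\bf A Gaussian counterexample.}
Let $h_{11}=h_{2c}=0$, $h_{1c}=h_{22}=h$, $h_{12}=3h$ and $h_{21}=4h$, with
$h=60$. Then \eqref{eq:G1} and \eqref{eq:G2} hold, but some achievable pair
violates \eqref{eq:G3} for all $|\beta_1|^2+|\beta_2|^2\le1$.
\end{prop}

\begin{IEEEproof}
Conditions \eqref{eq:G1} read $1\le|3+\beta|$ and $|\beta|\le4$. The left side
of \eqref{eq:G2} is $(10-17+6)h^2<0$. The right side of \eqref{eq:G3} is at
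most $1+18h^2=64801$.

Encode $W_i$ with a point-to-point code whose codewords $U_i$ have power at
most one, and send
\[
X_1=0,\qquad X_2=U_2/6,\qquad X_c=(U_1-U_2)/2.
\]
The power constraints are met, and the outputs are $Y_1=30U_1+Z_1$ and
$Y_2=10U_2+Z_2$. Hence $(\log_2901,\log_2101)$ lies in the capacity region,
while $901\cdot101=91001>64801$.
\end{IEEEproof}

\medskip
There is no conflict with Section~\ref{sec:cap}. For this channel
\eqref{eq:S1} fails when $X_c=-3X_2$, since the relay then cancels $X_2$ at
destination~1.

\section{Conclusion and Future Work}
\label{sec:concl}

For the memoryless IFC-CR without input costs, very strong interference at Rx~1
makes the second output a degraded version of the first once $W_1$ is known.
The capacity theorem then follows from the converse and the random coding
argument for a MAC. The same observation shows how narrow the regime is when
its conditions are imposed on all input laws. A natural next question is which
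Gaussian IFC-CRs have the region \eqref{eq:reg} as their capacity region, since
\eqref{eq:G1} and \eqref{eq:G2} do not suffice.

\appendices

\section{Proof of Lemma~\ref{lem:mac}}
\label{app:mac}

Fix a code and put $W=(W_1,W_2)$ and $r_i=I(W_i;Y_i^N)/N$. Let $Q$ be uniform
on $[1:N]$ and independent of everything else, and let $\X$ be the input at
time $Q$. Their law has the form \eqref{eq:law}, because the messages are
independent.

Let $S$ be $W_1$, $W_2$ or a constant. The chain rule and memorylessness give
\begin{align}
I(W;Y_j^N|S)&\le\sum_nI(W,Y_j^{n-1};Y_{j,n}|S)\nonumber\\
&=\sum_nI(\X_n;Y_{j,n}|S).\label{eq:single}
\end{align}
Take $j=1$ and $S=W_2$. Since $X_{2,n}$ is a function of $W_2$ and
$W_2\to\X_n\to Y_{1,n}$ is a Markov chain, the $n$-th term is at most
$I(\X_n;Y_{1,n}|X_{2,n})$. Therefore
\[
Nr_1\le I(W_1;Y_1^N|W_2)\le N\,I(Y_1;X_1,X_c|X_2,Q).
\]
This is \eqref{eq:a} for $(r_1,r_2)$, and \eqref{eq:b} is symmetric. Next,
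\eqref{eq:key} and \eqref{eq:single} with $S$ constant give
\begin{align*}
N(r_1+r_2)&\le I(W_1;Y_1^N)+I(W_2;Y_2^N|W_1)\\
&\le I(W_1;Y_1^N)+I(W_2;Y_1^N|W_1)\\
&=I(W;Y_1^N)\le N\,I(Y_1;\X|Q),
\end{align*}
which is \eqref{eq:c}. The mirror image of \eqref{eq:key} gives \eqref{eq:d}
for the same law.

Along a sequence of codes achieving $(R_1,R_2)$, Fano's inequality gives
$\liminf r_i\ge R_i$. The regions are closed and stable under decreasing either
rate, so they contain $(R_1,R_2)$.

\section{Proof of Theorem~\ref{thm:inner}}
\label{app:inner}

Fix a law \eqref{eq:law} and a pair satisfying \eqref{eq:reg}. Since $\Ccal$ is
closed, we may multiply the pair by a factor less than one. Then either
$R_1=0$, and destination~1 has nothing to decode, or \eqref{eq:a} and
\eqref{eq:c} are strict. The same holds for destination~2 with \eqref{eq:b} and
\eqref{eq:d}.

We may also assume that the outputs are finite. Indeed, along increasingly fine
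finite quantizations that generate the $\sigma$-field of an output, relative
entropy increases to its unquantized value~\cite{Gray}. By monotone convergence
so does each term in \eqref{eq:reg}, and the strict inequalities survive a fine
enough quantization.

\smallskip
{\bf Codebook Generation:}
Draw $Q^N$ iid from $P_Q$. Given $Q^N$, draw all the codewords $X_i^N(w_i)$
independently, letter by letter, from $P_{X_i|Q}$. Then, independently for each
$(w_1,w_2)$, draw $X_c^N(w_1,w_2)$ from $P_{X_c|X_1,X_2,Q}$, given $Q^N$ and
the two source codewords.

\smallskip
{\bf Decoding:}
Destination~1 computes the product likelihoods
\begin{align*}
L(w_1,w_2)&=P^N_{Y_1|\X}\big(Y_1^N\,\big|\,\X^N(w_1,w_2)\big),\\
L(w_2)&=P^N_{Y_1|X_2,Q}\big(Y_1^N\,\big|\,X_2^N(w_2),Q^N\big),\\
L_0&=P^N_{Y_1|Q}\big(Y_1^N\,\big|\,Q^N\big).
\end{align*}
It outputs the first index of any pair that passes the test
\[
L(w_1,w_2)>NM_1\big(L(w_2)+M_2L_0\big),
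\]
and an arbitrary index if no pair passes. Destination~2 acts symmetrically.

\smallskip
{\bf Error Analysis:}
By symmetry of the codebook, suppose that $(1,1)$ is sent. By the law of large
numbers, $\frac1N\log_2\frac{L(1,1)}{L(1)}$ and
$\frac1N\log_2\frac{L(1,1)}{L_0}$ converge in probability to the right sides of
\eqref{eq:a} and \eqref{eq:c}. These exceed $R_1$ and $R_1+R_2$, so the true
pair passes with probability tending to one. Now let $w_1\ne1$.
\begin{itemize}
\item Given $(Q^N,X_2^N(1),Y_1^N)$, the codewords $X_1^N(w_1)$ and
$X_c^N(w_1,1)$ have law $P^N_{X_1,X_c|X_2,Q}$. So $L(w_1,1)$ has conditional
mean $L(1)$. By Markov's inequality, $(w_1,1)$ passes with probability at most
$1/(NM_1)$.
\item If $w_2\ne1$, then given $(Q^N,Y_1^N)$ the triple $\X^N(w_1,w_2)$ has law
$P^N_{\X|Q}$. So $L(w_1,w_2)$ has conditional mean $L_0$, and the pair passes
with probability at most $1/(NM_1M_2)$.
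\end{itemize}
By the union bound, some pair with $w_1\ne1$ passes with probability at most
$2/N$. The same analysis applies to destination~2. Hence the average of
$P_{e,1}+P_{e,2}$ over codebooks tends to zero, and some sequence of
deterministic codes achieves $(R_1,R_2)$.

\end{document}
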